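# The Exact Threshold for Universal Consistency of Divergence Estimation with Convex Data-Driven Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many samples a convex cell must hold for histogram-based divergence estimation to be universally consistent. Suppose that every cell holds at least $k_m=o(m)$ of the $m$ reference samples. All schemes with shrinking convex cells are strongly consistent, for all pairs of densities with finite divergence, if and only if $k_m$ tends to infinity on the line, grows at least like some power of $m$ in the plane, and grows at least like $\sqrt m$ in dimension three or more. This follows from a necessary and sufficient condition on the cell count and the cell occupancy jointly. The square root has a geometric origin. For $d\ge3$ and $n\geq M^2$, the logarithm of the growth function of the partitions of $\mathbb R^d$ into $M$ convex cells is shown to have exact order $M^2\log(en/M^2)$.**

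## I. Introduction

Call a pair $P,Q$ of probability measures on $\mathbb R^d$ *admissible* if both have densities with respect to the Lebesgue measure $\lambda$, $P\ll Q$, and the divergence

$$D(P\|Q)=\int\log r\,dP,\qquad r=\frac{dP}{dQ},$$

is finite. This quantity governs the error exponents of hypothesis testing [1]. Given the empirical measures $P_n$ and $Q_m$ of two samples, and a finite partition $\pi$ chosen from the data, its histogram estimate is

$$\hat D_{n,m}(\pi)=\sum_{A\in\pi}P_n(A)\log\frac{P_n(A)}{Q_m(A)}.\tag{1}$$

Such estimates can be consistent for every admissible pair. The guarantees in [2] for nearest-neighbor estimates, by comparison, require further integrability conditions.

Wang, Kulkarni and Verdú [3] studied (1) for intervals holding $k_m$ reference samples each, under the conditions $k_m\to\infty$ and $k_m/m\to0$. Silva and Narayanan [4] treated general schemes in $\mathbb R^d$ through the combinatorial framework of Lugosi and Nobel [5]. For some $l\in(0,1)$, they require the cell count and the logarithm of the growth function to be $o(m^l)$, and every cell to hold order $m^{(1+l)/2}$ samples. They note that this is more restrictive than [3]. Later work includes [6] and the concentration bounds for rectangular cells in [7].

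We ask whether this gap comes from the method or from the passage to several dimensions. The multivariate counterpart of an interval is a convex cell, which includes boxes, leaves of oblique trees and Voronoi regions. For this class we find the exact answer (*Theorem* 4).

| Dimension | Necessary and sufficient occupancy |
|---|---|
| $d=1$ | $k_m\to\infty$ |
| $d=2$ | $\liminf \log k_m/\log m>0$ |
| $d\ge3$ | $\liminf k_m/\sqrt m>0$ |

Thus the exponent $1/2$ in [4], which is unnecessary on the line, is a true barrier from dimension three on. Below it the estimate can be unbounded even when $P=Q$ has a bounded smooth density.

The last row rests on finding the order of the growth function of partitions into $M$ convex cells (*Theorem* 1). Separating each pair of cells by a hyperplane bounds its logarithm by $O(M^2\log n)$, as in [5]. This is far from tight for Voronoi partitions, where the bound is $O(M\log n)$ [8], [9], and likewise for trees. The best earlier lower bound known to us on the Vapnik–Chervonenkis (VC) dimension of unions of cells is of order $M\log M$. It comes from a single polyhedral cell in dimension $d\ge4$ [10]. We show that the VC dimension has order exactly $M^2$ for every $d\ge3$. Related bounds occur in Radon and Tverberg problems for unions of convex sets [11]–[13], but those sets need not tile the space.

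### A. Preliminaries

The sequences $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ are independent of each other and i.i.d. with laws $P$ and $Q$. Their empirical measures are $P_n$ and $Q_m$. We write $D(\pi)$ for (1) with $P,Q$ in place of $P_n,Q_m$. Logarithms are natural. The letter $C$ denotes constants that do not depend on the sample sizes and may change from line to line.

Let $\mathcal C_{d,M}$ be the family of partitions of $\mathbb R^d$ into at most $M$ convex sets.¹ Its *growth function* $\Delta_n^*(\mathcal C_{d,M})$ is the largest number of distinct partitions that it induces on $n$ points [5]. For a class $\mathcal U$ of sets, $S_n(\mathcal U)$ is the largest number of subsets that it cuts out of $n$ points. We have $S_{n+n'}\le S_nS_{n'}$, and half-spaces satisfy $S_n\le(n+1)^{d+1}$ by Sauer's lemma.

We use the relative form of the Vapnik–Chervonenkis inequality.

**LEMMA 1** ([14, Theorem 5.1]): Let $\mu_n$ be the empirical measure of $n$ i.i.d. samples from $\mu$, and let $\eta=n^{-1}\log(4S_{2n}(\mathcal U)/\delta)$. With probability at least $1-2\delta$, every $U\in\mathcal U$ satisfies

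$$|\mu_n(U)-\mu(U)|\le2\sqrt{\eta\max\{\mu(U),\mu_n(U)\}}.$$

In that event $\mu(U)\le2\mu_n(U)+4\eta$ and $\mu_n(U)\le2\mu(U)+4\eta$.

¹ Two disjoint convex sets are separated by a lexicographic half-space, so $\mathcal C_{d,M}$ is a semialgebraic family. Its cells are therefore Borel sets, and the suprema below are measurable after completion.

## II. Combinatorial Complexity of Convex Partitions

**THEOREM 1:** For all $d,M,n\ge1$,

$$\log\Delta_n^*(\mathcal C_{d,M})\le\Lambda(M,n):=2(d+1)M^2\log\Big(16+\frac{16n}{M^2}\Big).\tag{2}$$

If $d\ge3$, $M\ge6$ and $n\ge M^2$, then

$$\log\Delta_n^*(\mathcal C_{d,M})\ge(\lfloor M/3\rfloor-1)^2\log\big(1+\lfloor n/M^2\rfloor\big).\tag{3}$$

*Proof:*

**Upper bound:** We locate points by a knockout tournament, a device familiar from multiclass classification [15]. A *knockout rule* has $J=2^h$ players in a fixed balanced bracket, and one half-space for each pair of players. At a point $x$, a match is won by the lower-numbered player exactly when $x$ lies in the half-space of that pair. The rule labels $x$ with the winner of the tournament.

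Fix $n$ points and $\pi\in\mathcal C_{d,M}$, and take $M\le J<2M$. The traces of the cells on these points have disjoint compact convex hulls. Pad them with empty sets to obtain $J$ players, and separate each pair strictly. At each of the $n$ points, the cell containing it wins every match it plays. It therefore suffices to count the labelings produced by knockout rules.

Round $l$ has $J/2^l$ matches. Fix the outcomes of the earlier rounds at all $n$ points, and consider one match. The points fall into $4^{l-1}$ groups, according to which two players have reached that match. Each group is split by one half-space. If the group sizes are $n_g$, the number of outcomes is at most

$$\prod_g(n_g+1)^{d+1}\le(1+n/4^{l-1})^{(d+1)4^{l-1}}.$$

Multiply over all matches and put $i=h-l$. The logarithm of the number of labelings is at most

$$(d+1)\frac{J^2}4\sum_{i\ge0}2^{-i}\log\Big(1+\frac{4^{i+1}n}{J^2}\Big)\le(d+1)\frac{J^2}2\log\Big(16+\frac{16n}{J^2}\Big)\le\Lambda(M,n).$$

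**Lower bound:** The next lemma gives a tiling in which quadratically many pieces can be moved between cells independently. It is proved in *Appendix* I.

**LEMMA 2:** Let $a,K\ge1$ be integers, with either $d\ge3$, or $d=2$ and $a=1$. There are partitions $\pi_\theta\in\mathcal C_{d,a+2K+3}$, indexed by $\theta\in[-1,1]^{a\times K}$, with the following properties. Their cells are $A_1,\dots,A_a$, $B_1,\dots,B_K$, and some *outer* cells that do not depend on $\theta$.

1. Each cell contains a nonempty bounded open set, its *anchor*, that does not depend on $\theta$.
2. There are fixed nonempty bounded open sets $Z_{ij}$, the *sites*, disjoint from each other and from the anchors, such that $Z_{ij}\subset A_i$ if $\theta_{ij}=-1$, and $Z_{ij}\subset B_j$ if $\theta_{ij}=1$.
3. There are fixed points $p_{ij}(\tau)$, $-1<\tau<1$, such that $p_{ij}(\tau)$ lies in $B_j$ if $\tau<\theta_{ij}$, and in $A_i$ otherwise.

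Take $a=K=\lfloor M/3\rfloor-1$ and $q=\lfloor n/M^2\rfloor$. Choose the points $p_{ij}(\tau)$ for $q$ distinct values of $\tau$, and one point in the anchor of each $B_j$. This uses $qK^2+K\le n$ points. For each $(i,j)$ independently, any number from $0$ to $q$ of the points $p_{ij}(\tau)$ can be put in the same cell as the anchor point of $B_j$. This gives $(q+1)^{K^2}$ distinct partitions. ■

**REMARK 1:** A power diagram with $M$ cells has $O(M)$ real parameters in fixed dimension. By *Lemma* 2, the space of all convex $M$-partitions, studied by León and Ziegler [16], contains families with order $M^2$ parameters as soon as $d\ge3$.

## III. Convex Data-Dependent Partitions for Divergence Estimation

Fix positive integers $M_m$ and $k_m$ with $M_m\to\infty$ and $M_mk_m\le m$. The partitions available at sample size $m$ are

$$\mathcal P_m=\{\pi\in\mathcal C_{d,M_m}:\ Q_m(A)\ge k_m/m\ \text{ for all }A\in\pi\}.$$

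A *scheme* selects $\pi_m=\pi_m(Y_1,\dots,Y_m)\in\mathcal P_m$ for every $m$. As in [4], it is *shrinking* under $Q$ if, almost surely and for every $\gamma>0$, the total $Q$-mass of the cells of diameter greater than $\gamma$ tends to zero.

The decisive condition is

$$\begin{cases}M_m=o(m),&d=1,\\[2pt] M_m=O(m^{1-\epsilon})\ \text{ for some }\epsilon>0,&d=2,\\[2pt] M_m^2/m=O\big((M_mk_m/m)^\epsilon\big)\ \text{ for some }\epsilon>0,&d\ge3.\end{cases}\tag{T}$$

**THEOREM 2:** If (T) holds, then for every admissible pair, with probability one,

$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \sup_{\pi\in\mathcal P_m}|\hat D_{n,m}(\pi)-D(\pi)|=0.\tag{4}$$

Consequently, every scheme that is shrinking under $Q$ satisfies, with probability one,

$$\lim_{m\to\infty}\ \sup_{n\ge m}|\hat D_{n,m}(\pi_m)-D(P\|Q)|=0.\tag{5}$$

*Proof:* We truncate the likelihood ratio at a level $T$, which is a power of two. Let

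$$\Phi_T(p,q)=p\log\min\{p/q,T\},$$

with $\Phi_T(0,q)=0$ and $\Phi_T(p,0)=p\log T$. This function is continuous and positively homogeneous on $[0,\infty)^2$. Let $\hat D^T$ and $D^T$ be the sums over $A\in\pi$ of $\Phi_T(P_n(A),Q_m(A))$ and $\Phi_T(P(A),Q(A))$. Then

$$|\hat D_{n,m}(\pi)-D(\pi)|\le\big(\hat D_{n,m}(\pi)-\hat D^T\big)+|\hat D^T-D^T|+\big(D(\pi)-D^T\big).\tag{6}$$

We bound the three terms uniformly in $\pi\in\mathcal P_m$ and $n\ge m$.

**Term 1:** Let $U_t$ be the union of the cells with $P_n(A)>tQ_m(A)$. Then

$$\hat D_{n,m}(\pi)-\hat D^T\le\sum_{t=T,2T,4T,\dots}P_n(U_t).\tag{7}$$

We have $Q_m(U_t)\le1/t$. Hence $U_t$ is empty if $t>m/k_m$, and otherwise consists of at most

$$j=j(m,t)=\min\{M_m,\lfloor m/(k_mt)\rfloor\}$$

cells. Let $\mathcal U_{M,j}$ be the class of unions of at most $j$ cells of a single member of $\mathcal C_{d,M}$. The following bounds are proved in *Appendix* II.

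**LEMMA 3:** For $1\le j\le M$,

$$\log S_n(\mathcal U_{M,j})\le\begin{cases}2j\log(e+en/j),&d=1,\\ CM\log(n+1),&d=2,\\ 16(d+1)Mj\log(16+4n/j^2),&d\ge3,\end{cases}$$

where $C$ is an absolute constant.

We may assume $\epsilon\le1$ in (T), and we set $\epsilon=1$ if $d=1$. With $\beta=\epsilon/2$, we claim that

$$\log S_{2m}(\mathcal U_{M_m,j(m,t)})\le Cmt^{-\beta},\qquad 1\le t\le m/k_m,\tag{8}$$

with $C$ independent of $m$ and $t$.

For $d=1$, the left side is at most $C\sqrt{jm}$, and $j\le m/t$. For $d=2$, it is at most $Cm^{1-\beta}$, and $t\le m$. For $d\ge3$, condition (T) gives $j^2\le M_m^2\le Cm$. The left side is then at most

$$CM_mj\Big(\frac m{j^2}\Big)^{1/4}=Cm\Big(\frac{M_m^2}m\Big)^{3/4}\Big(\frac j{M_m}\Big)^{1/2}\le Cm\Big(\frac{M_mk_m}m\cdot\frac j{M_m}\Big)^\beta\le Cmt^{-\beta}.$$

This proves (8). By submultiplicativity, the same class has $\log S_{2n}\le Cnt^{-\beta}$ for every $n\ge m$.

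For each $n$, apply *Lemma* 1 with $\delta=n^{-4}$ to both $P$ and $Q$, and to all these classes with $m\le n$ and integer $t\le m/k_m$. There are at most $n^2$ classes, and each has $\eta\le Ct^{-\beta}$. By the Borel–Cantelli lemma, almost surely the resulting inequalities all hold for large $n$. Thus, for large $m$ and all $n\ge m$, $\pi\in\mathcal P_m$ and dyadic $t\geq1$,

$$Q(U_t)\le\frac2t+Ct^{-\beta},\qquad P_n(U_t)\le2P(U_t)+Ct^{-\beta}.$$

Since $P(U_t)\le P(r>t^{\beta/2})+t^{\beta/2}Q(U_t)$, it follows that

$$P_n(U_t)\le2P(r>t^{\beta/2})+Ct^{-\beta/2}.$$

Finite divergence implies $\int\log^+r\,dP<\infty$, so the right side is summable over dyadic $t$. Hence (7) is bounded by a deterministic quantity that tends to zero as $T\to\infty$.

**Term 2:** Here we use absolute continuity, through the following lemma, proved in *Appendix* III.

**LEMMA 4:** Let $\mu\ll\lambda$ be a probability measure. Suppose that $N_n=o(n)$ if $d=1$, and $N_n\log n=o(n)$ if $d\ge2$. Then, almost surely,

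$$\sup_{\pi\in\mathcal C_{d,N_n}}\sum_{A\in\pi}|\mu_n(A)-\mu(A)|\to0.$$

By (T), the lemma applies with $N_n=\max_{m\le n}M_m$.

Fix $T$ and $\gamma>0$. Approximate $\Phi_T$ on the segment $p+q=1$ by a piecewise linear function, and extend it by homogeneity. This gives an $L$-Lipschitz function $\Psi$, for some $L$, with $|\Phi_T-\Psi|\le\gamma(p+q)$. Therefore

$$|\hat D^T-D^T|\le4\gamma+L\sum_{A\in\pi}\big(|P_n(A)-P(A)|+|Q_m(A)-Q(A)|\big).$$

As $\gamma$ is arbitrary, Term 2 tends to zero uniformly, almost surely, for each $T$.

**Term 3:** The function $u\mapsto u\log^+(u/T)$ is convex. Jensen's inequality on each cell gives

$$D(\pi)-D^T\le\int\log^+(r/T)\,dP,$$

which tends to zero as $T\to\infty$. Letting $m\to\infty$ and then $T\to\infty$ in (6) proves (4).

For (5), it remains to show that $D(\pi_m)\to D(P\|Q)$. This is the approximation step of [4], and we include a short proof. Fix a shrinking realization, and let $E_m$ be conditional expectation under $Q$ given the partition $\pi_m$. If $g$ is continuous with compact support, uniform continuity gives $E_mg\to g$ in $L^1(Q)$. Such functions are dense and $E_m$ is a contraction, so $E_mr\to r$ in $L^1(Q)$.

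Now $D(\pi_m)=\int E_mr\log E_mr\,dQ$, and the integrand is at least $-1/e$. Fatou's lemma gives $\liminf D(\pi_m)\ge D(P\|Q)$, while Jensen's inequality gives $D(\pi_m)\le D(P\|Q)$. ■

**REMARK 2:** Statement (5) covers both $n=m$ and the iterated limit $\lim_m\lim_n$ used in [4]. Since (4) is uniform, the partition may also depend on the $X$ sample.

The next result shows that (T) cannot be weakened, for either kind of limit.

**THEOREM 3:** If (T) fails, there are an admissible pair with bounded $C^\infty$ densities and a scheme that is shrinking under $Q$ such that, with probability one,

$$\limsup_{m\to\infty}\ \inf_{n\ge m}\hat D_{n,m}(\pi_m)>D(P\|Q).\tag{9}$$

For $d\ge2$ the left side is infinite. If $d\ge3$ and $M_m^2/m$ is unbounded, one can take $P=Q$.

*Proof:* Put $\kappa=\kappa_m=\max\{k_m,\lceil\log^2m\rceil\}$, so that $\kappa_m=o(m)$. We prescribe a bad partition along a subsequence and a default partition elsewhere. Whenever the prescribed partition is not in $\mathcal P_m$, the scheme returns $\{\mathbb R^d\}$. Almost surely this will happen only finitely often.

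**Step 1 (default partitions):** Let $\nu\ll\lambda$ be a nonzero measure of mass at most one. Cut $\mathbb R^d$ along the first coordinate into $L$ slabs of equal mass, cut each slab likewise along the second coordinate, and so on. Call the resulting $L^d$ boxes a *quantile partition*.

Among the $L$ slabs produced by one such operation, at most $2R/\gamma+2$ are wider than $\gamma$ and meet $[-R,R]^d$. So the boxes having a side longer than $\gamma$ have total mass at most

$$\nu(\mathbb R^d\setminus[-R,R]^d)+d(2R/\gamma+2)/L.$$

Hence quantile partitions shrink as $L\to\infty$.

The default is the quantile partition of $Q$ with $L_m\to\infty$ so slowly that $L_m^d\le\min\{M_m,m/(2\kappa_m)\}$ for large $m$. By the Chernoff bound, it lies outside $\mathcal P_m$ with probability at most $me^{-\kappa_m/4}$, which is summable.

We also record two inequalities for a union $U$ of cells, chosen from the $Y$ sample. The log-sum and Pinsker inequalities give

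$$\hat D_{n,m}(\pi)\ge\max\Big\{2\big(P_n(U)-Q_m(U)\big)^2,\ P_n(U)\log\frac1{Q_m(U)}-\log2\Big\}.\tag{10}$$

Hoeffding's inequality, applied conditionally on the $Y$ sample, gives

$$\mathbb P\Big(\inf_{n\ge m}P_n(U)<P(U)-u\Big)\le\sum_{n\ge m}e^{-2nu^2}.\tag{11}$$

**Step 2 (the line):** If $d=1$, there is an integer $l$ with $M_m\ge m/l$, and hence $k_m\le l$, along a subsequence. Let $P=Q$ be standard normal. Along the subsequence use $l$-spacings, that is, intervals cut at sample points and holding between $l$ and $2l-1$ samples each. Their largest mass tends to zero by the Glivenko–Cantelli theorem. The density is positive and continuous, so they are shrinking.

Take $\lfloor m/(4l)\rfloor$ fixed disjoint intervals of mass $4l/m$, and let $E$ be the number containing no $Y$ sample. The bounded differences inequality gives $E/m\to e^{-4l}/(4l)$ almost surely. Each empty interval lies in one cell, and the union $U$ of these cells satisfies

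$$P(U)-Q_m(U)\ge 2lE/m.$$

Now (10), (11) and the Borel–Cantelli lemma give (9).

**Step 3 (parameters for $d\ge2$):** We find a subsequence of $m$, and integers $1\le a\le K\le M_m/12$ with $a=1$ if $d=2$, such that

$$K\to\infty,\qquad\frac{K\kappa}m\to0,\qquad\frac{\log(m/(a\kappa))}{\log(e+4m/(aK))}\to\infty.\tag{12}$$

If $d=2$, the failure of (T) gives a subsequence with $M_m=m^{1-o(1)}$, and hence $\kappa=m^{o(1)}$. Take $K=\lfloor M_m/\log^3m\rfloor$.

If $d\ge3$, write $\xi=M_m^2/m$ and $\zeta=M_mk_m/m\in[1/m,1]$. There are two cases.

- If $\xi$ is unbounded, pass to a subsequence with $\xi\to\infty$. Then $\kappa=o(\sqrt m)$, and $a=K=\lceil2\sqrt m\rceil$ satisfies (12).
- If $\xi$ is bounded, choose a subsequence whose $i$th term has $\xi\ge i\zeta^{1/i}$. Then $\zeta\to0$ and $\log(e+1/\xi)=o(\log(1/\zeta))$. Take $a=K=\lfloor M_m/12\rfloor$. For large $m$ we have $4m/(aK)\le C/\xi$ and
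$$K\kappa/m\le\max\{\zeta,Cm^{-1/2}\log^2m\}\le\zeta^{1/3},$$
so (12) holds.

**Step 4 (the distributions):** We construct $P=\sum_{s\ge1}P^s$ and $Q=\sum_{s\ge1}Q^s$, where $P^s$ and $Q^s$ have mass $2^{-s}$. Let $P^1=Q^1$ have a smooth density with compact support in $\{x_1<b_1\}$, for some $b_1$.

At stage $s\ge2$, first fix a quantile partition of $Q^1+\dots+Q^{s-1}$, restricted to $\{x_1\le b_{s-1}\}$. Take it so fine that its cells of diameter greater than $1/s$ have total mass at most $1/s$.

Next let $m$ be a large member of the subsequence, to be fixed in Step 5, and put

$$w=\frac{2^{-s-1}}{\log(e+4m/(aK))},\qquad v=\min\Big\{w,\frac{aK}{4m}\Big\}.$$

Distribute mass over the configuration of *Lemma* 2 as follows.

- The $aK$ sites share $P^s$-mass $w$ equally, and share $Q^s$-mass $v$ equally.
- Every anchor gets mass $2\kappa/m$ under both measures. There are at most $6K$ anchors, so by (12) this uses at most $2^{-s-1}$ for large $m$.
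- The remaining mass of each measure is added to the anchor of one outer cell.

Within each site or anchor, let the two densities be multiples of the same smooth function with compact support. Dilate the configuration until both densities are at most one. Then translate it so that all sites and anchors lie in a slab $\{b_{s-1}<x_1\le b_s\}$ with $b_s\ge b_{s-1}+1$.

The resulting densities of $P$ and $Q$ are bounded and smooth. On the sites of stage $s$ we have $r=w/v$, and $w\log(w/v)\le2^{-s-1}$. Off the sites, $r\le1$. Thus the pair is admissible. When $d\ge3$ and $\xi$ is unbounded, we have $aK\ge4m$, so $v=w$ and $P=Q$.

**Step 5 (the bad partitions):** At the sample size $m$ of stage $s$, use the fixed quantile partition on $\{x_1\le b_{s-1}\}$, and make $\{x_1>b_s\}$ a single cell. In the slab between them use $\pi_\theta$, where $\theta_{ij}=1$ if $Z_{ij}$ contains a $Y$ sample and $\theta_{ij}=-1$ otherwise. All cells are convex. For large $m$ there are at most $M_m$ of them, because $6K\le M_m/2$.

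Let $U$ be the part of $A_1\cup\dots\cup A_a$ in the slab. It contains all the empty sites and none of the occupied ones. With $s$ fixed, each of the following events has probability tending to one as $m\to\infty$ along the subsequence.

1. Every anchor holds at least $\kappa$ reference samples, and the anchor of each $A_i$ holds at most $3\kappa$. By the Chernoff bound, the failure probability is at most $2me^{-\kappa/6}$.
2. Every cell outside the slab holds at least $\kappa$ reference samples. These cells are fixed in number and have fixed positive masses.
3. The sites hold at most $2vm\le aK/2$ reference samples in total. This follows from $vm\to\infty$.
4. $P_n(U)\ge P(U)-w/4$ for all $n\ge m$. This follows from (11), since $1/w=O(\log m)$.

These probability bounds do not depend on the choices made at later stages. When all four events occur, the partition lies in $\mathcal P_m$, and

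$$P(U)\ge w/2,\qquad Q_m(U)\le3a\kappa/m.$$

Then (10) gives

$$\inf_{n\ge m}\hat D_{n,m}(\pi_m)\ge\frac w4\log\frac m{3a\kappa}-\log2,$$

which tends to infinity with $m$ by (12).

Fix $m=m_s$, larger than all earlier choices, so that this bound exceeds $s$ and the four events hold together with probability at least $1-2^{-s}$. By the Borel–Cantelli lemma, the left side of (9) is infinite almost surely. Finally, the cells of diameter greater than $1/s$ in this partition have total mass at most $1/s+2^{1-s}$, so the scheme is shrinking. ■

**REMARK 3:** The distributions above are built to defeat the estimate and have very heavy tails. *Theorem* 3 concerns guarantees for all convex schemes and all admissible pairs. A particular scheme, or a smaller class of distributions, may need fewer samples per cell.

## IV. Applications

### A. Statistically Equivalent Convex Blocks

**THEOREM 4:** Let $1\le k_m\le m$ and $k_m/m\to0$. Consider the schemes whose cells are convex and hold at least $k_m$ reference samples each. Statement (5) holds for every admissible pair and every such scheme that is shrinking under $Q$ if and only if

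$$\begin{cases}k_m\to\infty,&d=1,\\ \liminf\log k_m/\log m>0,&d=2,\\ \liminf k_m/\sqrt m>0,&d\ge3.\end{cases}\tag{13}$$

The same is true if every cell must also hold fewer than $2k_m$ samples, almost surely. If $d\ge3$ and (13) fails, the estimate can be almost surely unbounded with $P=Q$.

*Proof:* Take $M_m=\lfloor m/k_m\rfloor$, which imposes no further restriction. Then $1/2\le M_mk_m/m\le1$, so (T) is equivalent to (13). For $d\ge3$ it fails exactly when $M_m^2/m$ is unbounded. Now apply *Theorems* 2 and 3.

For the version with an upper bound, note that the first coordinates of the samples are almost surely distinct. Each cell of the counterexample can therefore be sliced into convex pieces holding between $k_m$ and $2k_m-1$ samples. Refinement preserves shrinking and, by the log-sum inequality, cannot decrease (1). ■

**REMARK 4:** For the full convex family in dimension $d\ge3$, the conditions of [4] require $k_m$ to grow like a power greater than $3/4$, by (3). At the threshold $k_m\asymp\sqrt m$ the growth function is exponential in $m$, so even the subexponential growth condition of [5] fails. The estimate is nevertheless consistent there.

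### B. The Maximum Empirical Divergence

The divergence is the supremum of $D(\pi)$ over finite partitions. Its empirical counterpart is a single estimator, for which (T) is the exact condition.

**COROLLARY 1:** The estimator $\max_{\pi\in\mathcal P_m}\hat D_{m,m}(\p)$, with $\p=\pi$ ranging over $\mathcal P_m$, converges almost surely to $D(P\|Q)$ for every admissible pair if and only if (T) holds.

*Proof:* Under (T), the upper limit is at most $D(P\|Q)$ by (4). The default partitions of Step 1 are shrinking and eventually lie in $\mathcal P_m$, so (5) gives the matching lower limit. The converse follows from *Theorem* 3. ■

### C. Oblique Tree-Structured Partitions

**COROLLARY 2:** Let $d\ge2$, and restrict $\mathcal P_m$ to partitions obtained by recursive binary cuts with hyperplanes. Then (5) holds for all admissible pairs and all shrinking schemes if and only if $M_m=O(m^{1-\epsilon})$ for some $\epsilon>0$.

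*Proof:* A union of leaves is specified by one of at most $4^M$ tree shapes, fewer than $M$ half-spaces, and a subset of the leaves. The logarithm of its shatter coefficient is thus $O(M\log(n+1))$. The planar case of the proof of *Theorem* 2 now applies in every dimension.

Conversely, the planar partitions in *Appendix* I are trees: one cuts off the outer cells and then $B_1,\dots,B_K$ in turn. Their products with $\mathbb R^{d-2}$ are trees, as are the slabs and quantile partitions. So the planar case of the proof of *Theorem* 3 applies as well. ■

### D. Distribution-Free Histogram Estimation

*Theorem* 1 also gives the exact rate in the Lugosi–Nobel inequality for convex cells.

**COROLLARY 3:** Let $d\ge3$ and $M\ge9$. Up to constants depending only on $d$, the VC dimension $V$ of $\mathcal U_{M,M}$ is $M^2$, and

$$\sup_\mu\ \mathbb E\sup_{\pi\in\mathcal C_{d,M}}\sum_{A\in\pi}|\mu_n(A)-\mu(A)|\asymp\min\Big\{1,\frac M{\sqrt n}\Big\}.$$

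This remains true if $\mu$ is required to have a density.

*Proof:* The inequality $2^V\le2^Me^{\Lambda(M,V)}$ gives $V\le CM^2$. *Lemma* 2 with $a=K=\lfloor M/3\rfloor-1$ gives $V\ge K^2$. For each partition,

$$\sum_{A\in\pi}|\mu_n(A)-\mu(A)|=2\max_U\big(\mu(U)-\mu_n(U)\big),\tag{14}$$

where $U$ ranges over unions of its cells. The upper bound follows because the expected uniform deviation over a class of VC dimension $V$ is at most $C\sqrt{V/n}$ [17, Chapters 3–4].

For the lower bound, let $\mu$ have a density giving mass $K^{-2}$ to each site. Set $\theta_{ij}=-1$ where $\mu(Z_{ij})>\mu_n(Z_{ij})$, and $\theta_{ij}=1$ elsewhere. Then (14) is at least $\sum_{i,j}|\mu_n(Z_{ij})-K^{-2}|$.

A centered binomial variable of variance $\sigma^2$ has fourth moment at most $\sigma^2+3\sigma^4$. By Hölder's inequality, its mean absolute value is at least $\sigma^2/\sqrt{1+3\sigma^2}$. Taking $\sigma^2=nK^{-2}(1-K^{-2})$ and summing over the sites proves the bound. ■

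## Appendix I
## Proof of *Lemma* 2

We slice a polygonal prism crosswise into slabs and shave a thin convex sliver off each of its long edges. The depth of a sliver can be adjusted independently at every slab boundary. Two crossing families of thin pieces also underlie Chazelle's quadratic lower bound for convex decompositions of polyhedra [18].

First let $d=3$, with coordinates $(x,y,z)$. Define

$$g_l(x)=x^2-(x-l)(x-l-1),\quad 0\le l\le K,\qquad W=\{(x,y):y\ge\max_lg_l(x)\}.$$

The functions $g_l$ are affine, so $W$ is convex. Its complement is partitioned by the $K+1$ convex sets

$$O_l=\{y<g_l(x)\}\cap\bigcap_{l'<l}\{y\ge g_{l'}(x)\}.$$

Each has nonempty interior, because $g_l$ is the unique largest of these functions at $x=l+1/2$.

For $1\le j\le K$, let $h_j(x,y)=y-2jx+j^2$. The two inequalities $y\ge g_{j-1}(x)$ and $y\ge g_j(x)$ together say that

$$h_j\ge|x-j|.\tag{15}$$

Thus (15) holds on $W$, and it characterizes $W$ when $|x-j|\le1$. In particular, the caps $W\cap\{h_j<1/2\}$ lie in the disjoint strips $|x-j|<1/2$.

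Put $\rho=1/(16a^2)$ and $c_i=1/4-i^2/(8a^2)$. Let $\varphi_j$ be the piecewise linear function on $[0,a]$ that interpolates

$$\varphi_j(i)=c_i+\rho\theta_{ij},\qquad i=0,\dots,a,$$

where $\theta_{0j}=0$. The second differences of $(c_i)$ equal $-4\rho$, and the perturbation changes them by at most $4\rho$. Hence $\varphi_j$ is concave for every $\theta$. Its values lie in $[1/16,5/16]$, so its slopes are at most $1/4$ in absolute value.

Define

$$B_j=\{(x,y)\in W,\ 0<z\le a,\ h_j<\varphi_j(z)\},$$

$$A_i=\{(x,y)\in W,\ i-1<z\le i,\ h_j\ge\varphi_j(z)\text{ for all }j\}.$$

The set $B_j$ is convex because $\varphi_j$ is concave. The set $A_i$ is convex because every $\varphi_j$ is affine on $(i-1,i]$. The $B_j$ lie over disjoint caps, so the $A_i$ and $B_j$ together partition $W\times(0,a]$. The outer cells are the sets $O_l\times(0,a]$, $\{z\le0\}$ and $\{z>a\}$. There are $a+2K+3$ cells in all.

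For the anchors, choose open balls in the outer cells and in the sets

$$\{|x-j|<h_j<1/16,\ 0<z<a\}\subset B_j,$$

$$\{y>1+\max_lg_l(x),\ i-1<z<i\}\subset A_i.$$

Let $p_{ij}(\tau)$ be the point with $x=j$, $z=i$ and $h_j=c_i+\rho\tau$. Property 3 is then immediate.

Finally, let

$$Z_{ij}=\{|x-j|<\rho/2,\ |h_j-c_i|<\rho/2,\ i-\rho/2<z<i\}.$$

By (15), this set lies over the $j$th cap of $W$. On it, $|\varphi_j(z)-\varphi_j(i)|<\rho/2$. So $h_j<\varphi_j(z)$ when $\theta_{ij}=1$, and $h_j>\varphi_j(z)$ when $\theta_{ij}=-1$. The sites are pairwise disjoint by their definition, and they avoid the anchors because their cell changes with $\theta$. This proves property 2.

For $d>3$, take products of the cells with $\mathbb R^{d-3}$, of the anchors and sites with $(0,1)^{d-3}$, and of the points with $\{0\}^{d-3}$. For $d=2$ and $a=1$, take the section $z=1$, and omit the conditions on $z$ when defining anchors and sites. ■

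## Appendix II
## Proof of *Lemma* 3

For $d=1$, a union of $j$ intervals splits the ordered points into $2j+1$ consecutive runs, possibly empty. There are at most $\binom{n+2j}{2j}\le(e+en/j)^{2j}$ possibilities.

For $d=2$, we use the following theorem of Edelsbrunner, Robison and Shen [19]. Any $q\ge3$ pairwise disjoint compact convex sets in the plane can be enclosed, one each, in convex polygons with disjoint interiors and at most $6q-9$ sides in total.

Apply it to slightly enlarged convex hulls of the nonempty traces of the cells, adding distant discs if there are fewer than three. Each trace is then cut out by an intersection of open half-planes, and at most $9M$ half-planes are used in total. A union of traces is specified by a list of at most $9M$ half-planes and a division of that list into consecutive groups. This gives at most $(n+1)^{CM}$ possibilities.

For $d\ge3$, number the selected cells $1,\dots,j$, padding with empty sets. Divide the remaining cells into $\lceil M/j\rceil$ groups of size $j$, again with padding. For each group, form the knockout rule from the proof of *Theorem* 1 whose $2j$ cells are the selected cells and the cells of that group.

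If one of the $n$ points lies in a selected cell, that cell wins every tournament at the point. Otherwise, the cell containing the point wins the tournament of its own group. Thus the point lies in the union exactly when every winner has number at most $j$. Each tournament has at most $e^{\Lambda(2j,n)}$ labelings, so

$$\log S_n(\mathcal U_{M,j})\le\frac{2M}j\Lambda(2j,n)=16(d+1)Mj\log(16+4n/j^2).\qquad■$$

## Appendix III
## Proof of *Lemma* 4

By (14), it suffices to bound $\mu(U)-\mu_n(U)$ from above, uniformly over unions of cells. For $d=1$, *Lemma* 3 gives $\log S_{2n}=o(n)$. *Lemma* 1 with $\delta=n^{-2}$ and the Borel–Cantelli lemma then finish the proof.

For $d\ge2$ we use inner approximation, in the spirit of Ranga Rao's theorem for a single convex set [20]. Fix $\gamma>0$ and a cube $G$ with $\mu(G^c)\le\gamma$. By absolute continuity, choose $\rho\in(0,1)$ such that $\lambda(E)\le d\rho\lambda(G)$ implies $\mu(E)\le\gamma$.

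Every bounded convex set $A$ of positive volume contains a polytope $A'$ with at most $F=F(d,\rho)$ facets and

$$\lambda(A\setminus A')\le d\rho\lambda(A).$$

To see this, use John's ellipsoid theorem to arrange, after an affine map, that $A$ contains the open unit ball and lies in the closed ball of radius $d$. Let $A'$ be the convex hull of the points of $A$ in a cubic grid of mesh $\rho/(2\sqrt d)$. Its numbers of vertices and facets are bounded in terms of $d$ and $\rho$. Around every point of $(1-\rho)A$, the open ball of radius $\rho$ lies in $A$, and hence so does a grid cube containing that point. Thus $A'\supset(1-\rho)A$, which gives the volume bound. For a null set, take $A'=\varnothing$.

Given a union $U$ of cells, let $U'$ be the union of the corresponding polytopes $(A\cap G)'$. The cells are disjoint, so $\mu(U\setminus U')\le2\gamma$. Since $U'\subset U$,

$$\mu(U)-\mu_n(U)\le2\gamma+\mu(U')-\mu_n(U').$$

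The class of unions of at most $N_n$ polytopes with at most $F$ facets each satisfies

$$\log S_{2n}\le(d+1)FN_n\log(2n+1)=o(n).$$

By *Lemma* 1 with $\delta=n^{-2}$, the last difference tends to zero uniformly, almost surely. Letting $\gamma\downarrow0$ along a sequence completes the proof. ■
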